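\documentclass[runningheads]{llncs}

\usepackage{tikz}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lf}{\mathcal{L}_{\blacklozenge\lr{-}_1}}
\newcommand{\nm}[1]{\mathsf{n}_{#1}}
\newcommand{\dn}[1]{{\downarrow}_{#1}}

\begin{document}
\title{Naming by Cutting: A Short Undecidability Proof for the Modal Logic of Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Naming by Cutting}
\institute{}
\maketitle

\begin{abstract}
The \textit{modal logic of supervised learning (SLL)} evaluates formulas at paths in a graph. One of its operators extends the path, and another cuts a wrong link from the path and backtracks. Baltag, Li and Pedersen showed that already with these two operators the finite model property fails and satisfiability is undecidable. Their proof has two long constructions, one for an infinite order and one for a tiled grid. We obtain both results from a single short translation of first-order logic, based on the observation that cutting a link can bind a variable. The same translation shows that, for this fragment, satisfiability in finite models is undecidable and model checking is PSPACE-hard.
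\end{abstract}

\section{Introduction}\label{sec:introduction}

Learning under supervision can be pictured as a walk through a graph. Learner follows the inferences that she believes in. Teacher may refute one that she has used, and she must then resume from the place where she went wrong. Baltag, Li and Pedersen \cite{rightpath,journal} designed the \textit{modal logic of supervised learning (SLL)} for games of this kind. In SLL, a step of Learner is written $\blacklozenge$, and the correction just described is written $\lr{-}_1$.

Their study culminates in the following result \cite[Theorems 7--9]{rightpath}: the fragment $\Lf$ with only these two modalities, and hence SLL itself, lacks the finite model property and has an undecidable satisfiability problem.\footnote{Theorem numbers and comparisons refer to the arXiv version of \cite{rightpath}. We have not had access to the full text of the journal version \cite{journal}.} Their proof prescribes the shape of a model in detail, which takes considerable work:

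\begin{itemize}
\item[$\bullet$] Eleven formulas force an unbounded strict order. Irreflexivity, transitivity and visibility from a spy point each need their own pattern of cuts.
\item[$\bullet$] Twenty-one further formulas force a tiled grid, with new patterns for functionality and confluence.
\item[$\bullet$] The grid is described with three diamonds, which stand for parts of the one relation that interprets $\blacklozenge$.
\end{itemize}

In this paper we give a proof that needs just one pattern of cuts. Let each node have one link to an auxiliary node, a \textit{flag}, for every first-order variable. To assign the current node to $x_i$, Learner steps to its $i$-th flag and Teacher cuts the link that she has just used. She is then back where she stood, and that node can be recognized from now on by its missing flag. This is the behaviour of the binder $\downarrow$ of hybrid logic, so the spy-point method known for that logic \cite{hybrid,roadmap,binders} lets us translate arbitrary first-order sentences about a binary relation. Table \ref{tab:dictionary} summarizes the encoding. No order or grid has to be built by modal means. The undecidability proof assumes only the classical undecidability of first-order logic, and the failure of the finite model property uses no outside result.

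\begin{table}
\centering
\caption{First-order notions and their counterparts in SLL.}
\label{tab:dictionary}
\begin{tabular}{|p{3.8cm}|p{7.6cm}|}
\hline
\textbf{First-Order Logic} & \textbf{SLL}\\
\hline
Element & Non-flag node linked to and from the starting node\\
Binary relation & The links between such nodes\\
Assigning $a$ to $x_i$ & Cutting the link from $a$ to its $i$-th flag\\
Being the value of $x_i$ & Having lost the $i$-th flag\\
\hline
\end{tabular}
\end{table}

\noindent\textit{Outline.} Section \ref{sec:sll} recalls the logic and defines the binder. Section \ref{sec:translation} gives the translation and proves it correct. The main theorem follows in Section \ref{sec:undecidable}, and Section \ref{sec:conclusion} discusses earlier work.

\section{Modal Logic of Supervised Learning (SLL)}\label{sec:sll}

We first fix the definitions, which are those of \cite{rightpath}. After that we prove the one fact about cutting that will be needed.

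\subsection{Language and Semantics}

\begin{definition}[Language and Models]
Given a countably infinite set $\mathbf{P}$ of atoms, $\Lf$ has the grammar
$$\varphi::=p\mid\neg\varphi\mid(\varphi\land\varphi)\mid\blacklozenge\varphi\mid\lr{-}_1\varphi\qquad(p\in\mathbf{P}).$$
We abbreviate $\neg\lr{-}_1\neg$ to $[-]_1$. A model $\M=\lr{W,R_1,R_2,V}$ consists of a non-empty set $W$ of nodes, relations $R_1,R_2\subseteq W^2$ and a valuation $V:\mathbf{P}\to2^W$.
\end{definition}

Here $R_1$ holds Learner's conjectured inferences and $R_2$ the correct ones. We say that $u$ \textit{sees} $v$ if $R_1uv$. For a sequence $S=\lr{w_0,\dots,w_m}$, put $e(S):=w_m$ and $Set(S):=\{\lr{w_j,w_{j+1}}\mid j<m\}$, and write $S;v$ for $S$ followed by $v$. If $Set(S)\subseteq R_1$, then $S$ is an \textit{$R_1$-sequence} and $\lr{\M,S}$ is a \textit{pointed model}. For a link $\ell\in Set(S)$, put $S|_\ell:=\lr{w_0,\dots,w_j}$, where $j$ is least with $\ell=\lr{w_j,w_{j+1}}$. Finally, $\M\ominus\ell$ is $\M$ with $\ell$ removed from $R_1$.

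\begin{definition}[Semantics]
Truth in a pointed model is given by the usual Boolean clauses together with:
\begin{center}
\begin{tabular}{|rcl|}
\hline
$\M,S\vDash p$ & $\Leftrightarrow$ & $e(S)\in V(p)$\\
$\M,S\vDash\blacklozenge\varphi$ & $\Leftrightarrow$ & $\M,S;v\vDash\varphi$ for some $v$ seen by $e(S)$\\
$\M,S\vDash\lr{-}_1\varphi$ & $\Leftrightarrow$ & $\M\ominus\ell,S|_\ell\vDash\varphi$ for some $\ell\in Set(S)\setminus R_2$\\
\hline
\end{tabular}
\end{center}
\end{definition}

Full SLL has two more modalities, $\lr{-}_2$ and $\lr{+}$, over the same models. We do not use them. Two classes of pointed models appear in \cite{rightpath}: the class $\mathfrak{M}$ of all of them, and the class $\mathfrak{M}^\bullet$ of those whose sequence is a single node. Our proof covers satisfiability in either class.

\subsection{Preliminary Observations}

Fix a number $k$ and distinct atoms $p_0,\dots,p_k$. For $0\le i\le k$, let
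$$c_i:=p_i\land\bigwedge_{j<i}\neg p_j,\qquad\qquad d:=\bigwedge_{j\le k}\neg p_j.$$
These formulas exclude one another. A node is an \textit{$i$-flag} if it satisfies $c_i$, and it is \textit{plain} if it satisfies $d$.

\begin{definition}[Names and Binders]
For $0\le i\le k$, put
$$\nm{i}:=\neg\blacklozenge c_i,\qquad\qquad
\dn{i}\varphi:=\blacklozenge\bigl(c_i\land\lr{-}_1(\nm{i}\land\varphi)\bigr).$$
\end{definition}

In general $\lr{-}_1$ may cut any wrong link of the path, however early. The conjunct $\nm{i}$ takes this freedom away. To state this, call an $R_1$-sequence $S$ a \textit{$D$-path}, for a set $D$ of nodes, if $e(S)\in D$ and $Set(S)\setminus R_2\subseteq D^2$.

\begin{lemma}\label{lemma:cut}
Let $D$ be a set of plain nodes of $\M$, each of which sees an $i$-flag. Let $S$ be a $D$-path ending in $a$. Then $\M,S\vDash\dn{i}\varphi$ iff $a$ sees exactly one $i$-flag $f$, the link $\lr{a,f}$ is not in $R_2$, and $\M\ominus\lr{a,f},S\vDash\varphi$.
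\end{lemma}

\begin{proof}
The left side says that, for some $i$-flag $f$ seen by $a$ and some link $\ell\in Set(S;f)\setminus R_2$,
$$\M\ominus\ell,\,(S;f)|_\ell\vDash\nm{i}\land\varphi.$$
No $\ell=\lr{u,v}\in Set(S)\setminus R_2$ can serve: cutting it leads back to $u\in D$, which still sees an $i$-flag because $v$ is plain. This leaves $\ell=\lr{a,f}$, which may be cut iff it is not in $R_2$. In that case it does not occur in $S$, since $f\notin D$, and so $(S;f)|_\ell=S$. After this cut, $\nm{i}$ holds iff $f$ was the only $i$-flag seen by $a$.\qed
\end{proof}

Thus $\dn{i}$ removes one flag link and leaves the path as it was. Moreover, $\dn{i}\top$ expresses that this link is unique and can be cut.

\section{From First-Order Logic to SLL}\label{sec:translation}

Throughout, first-order formulas are built with $\neg$, $\land$ and $\exists$ from a single binary predicate $E$, without equality. Let $\alpha$ be such a sentence. After renaming, its variables are $x_1,\dots,x_k$ and none of them is quantified twice. The index $0$ is kept for naming the starting node.

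\subsection{The Translation}

Write $\Diamond\varphi:=\blacklozenge(d\land\varphi)$ for a step to a plain node, and $\Box\varphi:=\neg\Diamond\neg\varphi$.

\begin{definition}[Translation]\label{def:translation}
On subformulas of $\alpha$, let $t$ commute with $\neg$ and $\land$, and let
$$t(Ex_ix_j):=\Diamond(\nm{i}\land\Diamond\nm{j}),\qquad\quad
t(\exists x_i\gamma):=\Diamond\dn{i}\Diamond(\nm{0}\land t(\gamma)).$$
With $\nu:=\bigwedge_{i=0}^{k}(\neg\nm{i}\land\dn{i}\top)$, define the $\Lf$-formulas
\begin{align*}
\rho&:=d\land[-]_1\bot\land\nu\land\Box\nu\land\Box\Box\nu,\\
\varphi_\alpha&:=\rho\land\dn{0}(\Diamond\Diamond\nm{0}\land t(\alpha)).
\end{align*}
\end{definition}

Intuitively, a quantifier visits a node, names it, and returns to the start. Since every quantifier returns, only plain nodes within two steps of the start are ever visited. Formula $\rho$ says that these nodes carry no name yet and can receive any name.

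\subsection{Correctness}

\begin{lemma}\label{lemma:correct}
Suppose that $\M,S_0\vDash\rho$, and let $w=e(S_0)$. Let $A$ be the set of plain nodes $a$ with $R_1wa$ and $R_1aw$, and put $\mathfrak{A}:=\lr{A,R_1\cap A^2}$. Then $\M,S_0\vDash\varphi_\alpha$ iff $A\neq\emptyset$ and $\mathfrak{A}\vDash\alpha$.
\end{lemma}

\begin{proof}
Let $D$ consist of the plain node $w$, the plain nodes that it sees, and the plain nodes that those see. By $[-]_1\bot$ we have $Set(S_0)\subseteq R_2$, so $S_0$ is a $D$-path. By $\rho$, every $a\in D$ is then the end of a $D$-path at which $\nu$ holds. The conjuncts $\neg\nm{i}$ of $\nu$ supply the hypothesis of Lemma \ref{lemma:cut}. Applying it to the conjuncts $\dn{i}\top$, we find that each $a\in D$ has exactly one link $\ell_i(a)$ to an $i$-flag, and that $\ell_i(a)\notin R_2$.

For a partial function $g$ from $\{0,\dots,k\}$ to $D$, let $\M_g$ be $\M$ with the links $\ell_i(g(i))$, $i\in\mathrm{dom}(g)$, removed from $R_1$. These links end in flags and lie outside $R_2$, so $\M_g$ has the same links between plain nodes and the same $D$-paths as $\M$. Also, distinct pairs $(i,a)$ give distinct links $\ell_i(a)$. Hence, for every $D$-path $S$,
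\begin{align}
\M_g,S\vDash\nm{i}&\;\Leftrightarrow\; i\in\mathrm{dom}(g)\text{ and }g(i)=e(S),\label{eq:name}\\
\M_g,S\vDash\dn{i}\varphi&\;\Leftrightarrow\;\M_{g[i:=e(S)]},S\vDash\varphi,\qquad\text{provided }i\notin\mathrm{dom}(g).\label{eq:bind}
\end{align}
Here (\ref{eq:bind}) is Lemma \ref{lemma:cut} for $\M_g$, in which all the links $\ell_i(a)$ for this $i$ are still present.

Let $g_0:=\{0\mapsto w\}$. By (\ref{eq:bind}), $\M,S_0\vDash\varphi_\alpha$ iff $\M_{g_0},S_0\vDash\Diamond\Diamond\nm{0}\land t(\alpha)$. By (\ref{eq:name}), the first conjunct says that $A\neq\emptyset$. Assuming this, it remains to prove the following claim and apply it to $\alpha$, $g_0$ and $S_0$.

\smallskip
\noindent\textit{Claim.} Let $\beta$ be a subformula of $\alpha$ and $S$ a $D$-path ending in $w$. Let $g$ extend $g_0$ by values in $A$, with $g(i)$ defined if $x_i$ is free in $\beta$ and undefined if $x_i$ is quantified in $\beta$. Reading $g(i)$ as the value of $x_i$, we have
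$$\M_g,S\vDash t(\beta)\;\Leftrightarrow\;\mathfrak{A}\vDash\beta[g].$$

We use induction on $\beta$, where $\neg$ and $\land$ are immediate. Extending $S$ by one or two steps to plain nodes yields a $D$-path, so (\ref{eq:name}) and (\ref{eq:bind}) apply to all sequences below.

(i). $\beta$ is $Ex_ix_j$. By (\ref{eq:name}), $t(\beta)$ holds iff $w$ sees $g(i)$ and $g(i)$ sees $g(j)$. The first condition is true since $g(i)\in A$, and the second is $\mathfrak{A}\vDash\beta[g]$.

(ii). $\beta$ is $\exists x_i\gamma$. Then:
\begin{center}
\begin{tabular}{ll}
&$\M_g,S\vDash t(\beta)$\\
$\Leftrightarrow$\quad&$\M_{g[i:=a]},S;a\vDash\Diamond(\nm{0}\land t(\gamma))$ for some plain $a$ seen by $w$\\
$\Leftrightarrow$&$\M_{g[i:=a]},S;a;w\vDash t(\gamma)$ for some $a\in A$\\
$\Leftrightarrow$&$\mathfrak{A}\vDash\gamma[g[i:=a]]$ for some $a\in A$.
\end{tabular}
\end{center}
The three steps use (\ref{eq:bind}), (\ref{eq:name}) and the inductive hypothesis, which applies because $x_i$ is not quantified again in $\gamma$. The last line is $\mathfrak{A}\vDash\beta[g]$.\qed
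\end{proof}

To finish, we check that every first-order structure arises in this way.

\begin{theorem}\label{theorem:reduction}
The sentence $\alpha$ is satisfiable iff $\varphi_\alpha$ is satisfiable in $\mathfrak{M}^\bullet$, iff $\varphi_\alpha$ is satisfiable in $\mathfrak{M}$. The same equivalences hold for satisfiability in finite models.
\end{theorem}

\begin{proof}
By Lemma \ref{lemma:correct}, any pointed model $\lr{\M,S_0}$ of $\varphi_\alpha$ yields a model $\mathfrak{A}$ of $\alpha$, which is finite if $\M$ is.

Conversely, given any structure $\mathfrak{B}=\lr{B,E^{\mathfrak{B}}}$, take new nodes $w,f_0,\dots,f_k$. Put $D:=B\cup\{w\}$ and $F:=\{f_0,\dots,f_k\}$, and define a model $\M^{\mathfrak{B}}$ on $D\cup F$ (see Figure \ref{figure:model}) by
$$R_1:=E^{\mathfrak{B}}\cup(\{w\}\times B)\cup(B\times\{w\})\cup(D\times F),\qquad R_2:=\emptyset,$$
with $V(p_i):=\{f_i\}$ and all other atoms false. The plain nodes are those of $D$, and each sees exactly one $i$-flag, namely $f_i$. By Lemma \ref{lemma:cut}, $\nu$ holds at every $D$-path, so $\M^{\mathfrak{B}},\lr{w}\vDash\rho$. As $w$ does not see itself, the structure $\mathfrak{A}$ of Lemma \ref{lemma:correct} is $\mathfrak{B}$. Therefore
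\begin{equation}\label{eq:canonical}
\M^{\mathfrak{B}},\lr{w}\vDash\varphi_\alpha\;\Leftrightarrow\;\mathfrak{B}\vDash\alpha.
\end{equation}
This pointed model lies in $\mathfrak{M}^\bullet\subseteq\mathfrak{M}$, and it is finite if $\mathfrak{B}$ is.\qed
\end{proof}

\begin{figure}
\centering
\begin{tikzpicture}
\node(w)[circle,draw,inner sep=0pt,minimum size=6mm] at (0,0) {$w$};
\node(b)[draw,rounded corners,minimum width=22mm,minimum height=8mm] at (4,0) {$\mathfrak{B}$};
\node(f)[draw,rounded corners,minimum width=22mm,minimum height=6mm] at (2,-1.4) {$f_0\;\cdots\;f_k$};
\draw[<->](w) to (b);
\draw[->](w) to (f);
\draw[->](b) to (f);
\end{tikzpicture}
\caption{The model $\M^{\mathfrak{B}}$. An arrow at a box stands for $R_1$-links at all of its nodes.}
\label{figure:model}
\end{figure}

\section{Satisfiability and Model Checking for SLL}\label{sec:undecidable}

We use the theorems of Church, Turing and Trakhtenbrot in the following classical form (see \cite[Chapter 3]{decision}): \textit{for first-order sentences with one binary predicate and no equality, satisfiability is undecidable, and so is satisfiability in finite structures.} The theorem of Baltag, Li and Pedersen now follows.

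\begin{theorem}\label{theorem:main}
Over either $\mathfrak{M}$ or $\mathfrak{M}^\bullet$, the fragment $\Lf$ has an undecidable satisfiability problem and lacks the finite model property. The same is true of SLL.
\end{theorem}

\begin{proof}
The map $\alpha\mapsto\varphi_\alpha$ is computable, so Theorem \ref{theorem:reduction} gives undecidability. Next, let $\alpha$ say that $E$ is irreflexive and transitive and that every element has an $E$-successor. This sentence holds in $\lr{\mathbb{N},<}$ and in no finite structure. By Theorem \ref{theorem:reduction}, $\varphi_\alpha$ is satisfiable but has no finite model. Both facts pass to SLL, whose language includes $\Lf$.\qed
\end{proof}

Two more lower bounds need no further construction.

\begin{corollary}
For $\Lf$, over either $\mathfrak{M}$ or $\mathfrak{M}^\bullet$, satisfiability in finite models is undecidable and model checking is PSPACE-hard.
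\end{corollary}

\begin{proof}
The first part follows from the finite case of Theorem \ref{theorem:reduction}. For the second, recall that truth of closed quantified Boolean formulas is PSPACE-hard \cite{qbf}. Replacing each Boolean atom $x_i$ in such a formula by $Ex_ix_i$ gives a sentence $\alpha$ that holds in $\mathfrak{B}=\lr{\{0,1\},\{\lr{1,1}\}}$ iff the formula is true. Now apply (\ref{eq:canonical}), noting that $\M^{\mathfrak{B}}$ and $\varphi_\alpha$ are computable in polynomial time.\qed
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

\textbf{Summary} A step to a flag, followed by the correction of that step, binds a variable. With this binder, one induction interprets first-order logic in $\Lf$, using only the single diamond of that language. Undecidability and the failure of the finite model property are then both inherited from first-order logic.

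\vspace{.3cm}

\noindent\textbf{Relevant and Future Research} Theorem \ref{theorem:main} is due to \cite{rightpath}, whose proof already recognizes nodes by the links they have lost. That paper also proves PSPACE-completeness of model checking for full SLL, with the lower bound coming from link addition. A similar tiling argument for definable link deletion is in \cite{losing}. Spy points come from \cite{hybrid}. Once names and binders are read as those of hybrid logic, the clauses of $t$ follow the familiar way of relativizing quantifiers to the successors of a spy point (cf.\ \cite{roadmap,binders}), and we claim no novelty for them.

Closest in method is the work of Areces, Fervari, Hoffmann and Martel \cite{relationchanging}. They prove sabotage, bridge and swap logics undecidable by using changes of links to simulate a memory logic, whose undecidability is a separate result. Hoffmann \cite{binding} attaches auxiliary `switch' nodes to the points of a grid, in order to simulate a memory operator inside a tiling argument. A memory stores an unlabelled set of nodes. What we add is the use of one flag per variable, which keeps the stored nodes apart and so makes both the grid and an intermediate logic unnecessary, together with Lemma \ref{lemma:cut}, which controls the backtracking of $\lr{-}_1$.

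Our flags are told apart by atoms. The argument therefore does not settle whether $\Lf$ stays undecidable when formulas are built from $\top$ alone.

\begin{thebibliography}{99}

\bibitem{roadmap}
Areces, C., Blackburn, P., Marx, M.: A road-map on complexity for hybrid logics. In: CSL 1999. LNCS, vol. 1683, pp. 307--321. Springer (1999)

\bibitem{relationchanging}
Areces, C., Fervari, R., Hoffmann, G., Martel, M.: Satisfiability for relation-changing logics. Journal of Logic and Computation \textbf{28}(7), 1443--1470 (2018)

\bibitem{rightpath}
Baltag, A., Li, D., Pedersen, M.Y.: On the right path: a modal logic for supervised learning. In: LORI 2019. LNCS, pp. 1--14. Springer (2019). arXiv:1909.08559

\bibitem{journal}
Baltag, A., Li, D., Pedersen, M.Y.: A modal logic for supervised learning. Journal of Logic, Language and Information \textbf{31}(2), 213--234 (2022)

\bibitem{hybrid}
Blackburn, P., Seligman, J.: Hybrid languages. Journal of Logic, Language and Information \textbf{4}, 251--272 (1995)

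\bibitem{decision}
B\"orger, E., Gr\"adel, E., Gurevich, Y.: The Classical Decision Problem. Springer (1997)

\bibitem{binders}
ten Cate, B., Franceschet, M.: On the complexity of hybrid logics with binders. In: CSL 2005. LNCS, vol. 3634, pp. 339--354. Springer (2005)

\bibitem{binding}
Hoffmann, G.: Undecidability of a very simple modal logic with binding. arXiv:1508.03630 (2015)

\bibitem{losing}
Li, D.: Losing connection: the modal logic of definable link deletion. arXiv:1811.05074 (2018)

\bibitem{qbf}
Stockmeyer, L.J., Meyer, A.R.: Word problems requiring exponential time. In: STOC 1973, pp. 1--9. ACM (1973)

\end{thebibliography}
\end{document}
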